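# Least Favourable Laws in Ordered Risk Minimization: Exact Radii for Power Divergences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ordered risk minimization bounds an expected loss by a worst-case reweighting of the sampled losses and one known upper bound. We ask which law makes this bound fail most often. For every power divergence ball, including the Kullback–Leibler, Hellinger, $\chi^2$ and empirical likelihood balls, Bernoulli laws are least favourable at every radius and sample size. This gives the smallest valid radius as an explicit maximum over beta quantiles. We then show that, at confidence $\Phi(\zeta)$ with $\zeta\ge1$, exactly one power divergence makes the classical asymptotic radius valid at all sample sizes. Its index is $2/\zeta^2$.

## I. Introduction

Distributionally robust optimization replaces a sample average by its largest value over a set of weights. The size of this set decides whether the result is a confidence bound for the true expectation. For a smooth $\phi$-divergence with $\phi''(1)=1$ and $m$ samples, the radius $\zeta^2/(2m)$ gives confidence $\Phi(\zeta)$ in the limit [2], [3]. This limit is taken for a fixed law, and it does not distinguish between divergences.

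Coppens and Patrinos [1] obtained finite-sample guarantees by appending an upper bound of the loss to the sample. Like Anderson [4], they bound the entire distribution function. This gives a sufficient radius, which they estimate by simulation.

A different mean bound, proposed in [5], [6], was recently proved valid by Vlassis and Thomas [7] and asymptotically efficient in [8]. It is a quantile of a randomly weighted average, and it is not convex in the losses. For example, at confidence $1-\delta$, with samples $0,s$ and upper bound $1$, it equals $\sqrt{(1-\delta)s}$ for $s\ge1-\delta$. Divergence balls do preserve convexity, but to our knowledge their exact confidence has not been determined.

We determine it for all power divergences [9] by finding the least favourable laws (Theorem 6). This solves the calibration problem of [1] exactly for this family, and reduces the radius used there by a factor that tends to infinity. We also identify the only power divergence for which the asymptotic radius needs no finite-sample correction (Corollary 10).

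The result of [7] reduces our question to one about volumes in a simplex. It was also used in [10] to prove Feige's conjecture. Our main work is to solve the resulting extremal problem. The idea of differentiating tails of weighted gamma sums with respect to the weights comes from [11], [12]. Normal bounds for beta tails based on relative entropy go back to [13].

Section II states the problem and Section III finds the least favourable laws. Section IV treats calibration, and Section V gives examples.

*Notation.* Let $[n]=\{1,\dots,n\}$ and $[x]_+=\max(x,0)$. The vector $\nu$ is uniform on the probability simplex $\Delta^n$, and $E_0,E_1,\dots$ are independent standard exponentials. We write $B_k\sim\mathrm{Beta}(k,n-k)$ and $\Gamma_j\sim\mathrm{Gamma}(j,1)$. The standard normal distribution function is $\Phi$. Divided differences are written $f[t_1,\dots,t_j]$, with derivatives at repeated nodes.

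## II. Problem Statement

Fix $p\in\mathbb R$ and $n\ge2$. Let
$$\phi(x)=\frac{x^p-1-p(x-1)}{p(p-1)},$$
with the limits $x\log x-x+1$ for $p=1$ and $x-1-\log x$ for $p=0$. We have $\phi(0)=1/p$ if $p>0$, and $\phi(0)=\infty$ otherwise. For $\alpha\ge0$ put
$$I(\mu)=\frac1n\sum_{i=1}^n\phi(n\mu_i),\qquad \mathcal A_\alpha=\{\mu\in\Delta^n: I(\mu)\le\alpha\},\qquad \rho_\alpha(z)=\max_{\mu\in\mathcal A_\alpha}\langle\mu,z\rangle .$$

Let $Z$ be the loss of a fixed decision. As in [1], $Z_1,\dots,Z_{n-1}$ are iid copies of $Z$, and $Z_n=\operatorname{ess\,sup}Z<\infty$. All guarantees are thus pointwise in the decision. We seek the worst-case error and the smallest valid radius,
$$\varepsilon_n(\alpha)=\sup_Z\mathbb P\big[\rho_\alpha(Z_1,\dots,Z_n)<\mathbb EZ\big],\qquad \alpha_\star=\inf\{\alpha\ge0:\varepsilon_n(\alpha)\le\delta\}.$$

For $k\in[n-1]$ define
$$d_k(u)=\frac kn\phi\Big(\frac{nu}{k}\Big)+\frac{n-k}{n}\phi\Big(\frac{n(1-u)}{n-k}\Big),\qquad u_k=\max\{u\in[k/n,1]:d_k(u)\le\alpha\}.$$
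By Jensen's inequality, $u_k$ is the value of $\rho_\alpha$ at a vector of $k$ ones and $n-k$ zeros.

For $c>0$, the function $\phi(cx)-c^p\phi(x)$ is affine in $x$. Hence, on $\Delta^n$,
$$\textstyle\sum_i\phi(c\mu_i)\ \text{ is an increasing affine function of } I(\mu).\tag{1}$$
We will also use
$$y(t)=1+(p-1)t,\qquad \mathcal T=\{t:y(t)>0\},\qquad w(t)=y(t)^{1/(p-1)},$$
with $w(t)=e^t$ for $p=1$. On $\mathcal T$, the function $w$ is the inverse of $\phi'$ and satisfies $w'=w/y$. The convex conjugate $\psi=\phi^*$ satisfies $\psi(0)=0$ and $\psi'=w$.

## III. Statistical Framework

We rely on the following theorem of Vlassis and Thomas [7], also stated in [8, Thm. 2.1].

> Let $X_1,\dots,X_{n-1}\ge0$ be independent with means at most one, and let $K(x)=\mathbb P[\sum_{i<n}\nu_ix_i\le1]$. Then $\mathbb P[K(X)\le\varepsilon]\le\varepsilon$ for all $\varepsilon\in[0,1]$.

For $a\in\mathbb R^n$ let
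$$G(a)=\mathbb P[\langle\nu,a\rangle>0]=\mathbb P\big[\textstyle\sum_i a_iE_i>0\big].$$

**Proposition 1.** *We have*
$$\max_{k\in[n-1]}\mathbb P[B_k>u_k]\le\varepsilon_n(\alpha)\le\sup\{G(a):\rho_\alpha(a)\le0\}.\tag{2}$$

*Proof.* Let $Z$ be Bernoulli with mean $u\in(u_k,1)$. The bound fails whenever at most $k-1$ samples equal one, which has probability $\mathbb P[B_k>u]$. Letting $u\downarrow u_k$ gives the first inequality. Indices with $u_k=1$ contribute zero.

For the second, let $\varepsilon$ be the supremum in (2). We may assume $-\infty<\mathbb EZ<Z_n$, since otherwise the bound almost surely holds. Put $z=(Z_1,\dots,Z_n)$ and $X_i=(Z_n-Z_i)/(Z_n-\mathbb EZ)$. If $\rho_\alpha(z)<\mathbb EZ$, then
$$K(X)=\mathbb P_\nu[\langle\nu,z\rangle\ge\mathbb EZ]\le G(z-\rho_\alpha(z)\mathbf 1)\le\varepsilon .$$
This event has probability at most $\varepsilon$. ∎

The function $G$ is scale invariant and continuous away from zero, so the supremum in (2) is attained. Call a maximizer $a$ *extremal* if $G(a)>0$. Since $\rho_\alpha(a)\le0$ implies $\sum_i a_i\le0$, an extremal vector has entries of both signs. We will show that it takes only two values.

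**Lemma 2.** *Let $a$ have entries of both signs, $N$ of them nonzero. Let $h(t)$ be the density at zero of $\sum_i a_iE_i+tE_0$. Then $h$ is positive, and it is $C^1$ on each closed half-line. Moreover,*
$$(th)'(t)+\textstyle\sum_i a_i\,h[t,a_i]=0\qquad(t\ne0).\tag{3}$$
*Near $a$, the function $G$ is $C^1$, with $\partial_iG(a)=h(a_i)$. If $N=n$ or $N\ge3$, it is $C^2$, with*
$$\partial_i\partial_jG(a)=(1+\mathbf 1_{i=j})\,h[a_i,a_j].$$

*Proof.* The density $\pi$ of $\sum_i a_iE_i$ is positive and continuous. On each half-line it is a decaying exponential polynomial. As $h(t)=\mathbb E\,\pi(-tE_0)$, the first claim follows.

Let $\chi(s)=\prod_j(1-\mathrm isa_j)^{-1}$. Fourier inversion gives
$$G(a)=\frac12+\frac1\pi\int_0^\infty\frac{\operatorname{Im}\chi(s)}{s}\,ds,\qquad h(t)=\frac1{2\pi}\int_{\mathbb R}\frac{\chi(s)}{1-\mathrm ist}\,ds ,$$
where $\pi$ in the prefactors is the usual constant. Locally uniformly in $a$, we have $|\chi(s)|=O((1+|s|)^{-N})$. In the stated cases we may therefore differentiate under the integrals, which gives $\partial_iG=h(a_i)$ and $\partial_{a_i}h(t)=h[t,a_i]$. The latter also holds whenever $t\neq0$. The Hessian formula follows. Finally, $h$ is homogeneous of degree $-1$ in $(t,a)$, and Euler's identity gives (3). ∎

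**Lemma 3.** *Let $\alpha>0$ and let $a$ be extremal. After a positive rescaling of $a$, the following hold, with $w_i=w(a_i)$.*

1. *We have $a\in\mathcal T^n$ and $\sum_i a_iw_i=0$. The weights $\mu_i=w_i/\sum_jw_j$ satisfy $I(\mu)=\alpha$.*
2. *The vector $a$ maximizes $G$ over $\{a'\in\mathcal T^n:\sum_i\psi(a_i')=\sum_i\psi(a_i)\}$, and $\nabla G(a)=\lambda(w_i)_i$ for some $\lambda>0$.*

*Proof.* Since $\nabla G(a)\ne0$, we have $\rho_\alpha(a)=0$. Any $\mu$ attaining $\rho_\alpha(a)$ has $I(\mu)=\alpha$, as otherwise it could be moved towards a vertex $j$ with $a_j>0$. By strict convexity of $I$, this $\mu$ is unique. Thus $\rho_\alpha$ is differentiable at $a$ with gradient $\mu$. Optimality makes $\nabla G(a)$ a multiple of $\mu$, so all $\mu_i$ are positive.

The optimality conditions for $\mu$ read $\phi'(n\mu_i)=sa_i+\eta$ with $s>0$. For $p\ne1$ this is
$$(n\mu_i)^{p-1}=c+(p-1)sa_i .$$
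Averaging with weights $\mu_i$ shows that $c>0$. Rescaling $a$ by $s/c$, or by $s$ if $p=1$, proves part 1.

Let $W=\sum_iw_i$, let $\mu'\in\mathcal A_\alpha$, and take $a'$ as in part 2. Fenchel's inequality and (1) give
$$W\langle\mu',a'\rangle\le\sum_i\phi(W\mu_i')+\sum_i\psi(a_i')\le\sum_i\big(\phi(w_i)+\psi(a_i)\big)=\sum_i a_iw_i=0 .$$
So $a'$ is feasible in (2), which proves part 2. ∎

Fix such a vector $a$, and divide $G$ and $h$ by $\lambda$, so that $h(a_i)=w_i$. We express the optimality conditions through three explicit functions:
$$F(t)=(tw)'(t)+\sum_i a_i\,w[t,a_i],\qquad \Psi(t)=\sum_i\frac{a_iw_i}{t-a_i},\qquad M(t)=\prod_i\Big(1-\frac{a_i}{t}\Big).$$
By Lemma A.1, $F>0$ on $\mathcal T$ when $p\le0$. When $p>0$, it has at most one zero, at which $F'>0$.

**Lemma 4.** *For this vector $a$:*

1. *No entry is zero.*
2. *If a value $b$ is repeated in $a$, then $bF(b)\ge0$.*
3. *If $\tau\in\mathcal T\setminus\{0\}$ is a zero of $\Psi$, then $\tau F(\tau)\ge0$.*
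4. *If $b,b'$ are consecutive distinct values of the same sign, then $\int_b^{b'}FM=\int_b^{b'}\Psi M=0$.*

*Proof.* The function $g=h-w$ vanishes at every $a_i$. By (3),
$$(tg)'(t)+\textstyle\sum_i a_i\,g[t,a_i]=-F(t)\qquad(t\in\mathcal T\setminus\{0\}).\tag{4}$$
Call $v$ *tangent* if $\sum_i w_iv_i=0$. When $G$ is $C^2$ near $a$, with Hessian $H$, Lemma 3 gives
$$Q(v):=v^\top Hv-\textstyle\sum_i w'(a_i)v_i^2\le0\quad\text{for tangent }v.\tag{5}$$
Scale invariance gives $(Ha)_i=-w_i$. Adding a multiple of $a$ to a tangent vector $v$ therefore preserves both tangency and $v^\top Hv$.

We need one identity. Let $\tau$ differ from all nonzero entries of $a$. For those entries put $x_i=1/(a_i-\tau)$ and $v_i=a_ix_i$, and put $v_i=0$ elsewhere. With sums over the nonzero entries,
$$v^\top Hv=\sum_i a_ix_i^2(Ha)_i-\frac12\sum_{i,j}a_ia_jH_{ij}(x_i-x_j)^2 .$$
By Lemma 2, $H_{ij}(x_i-x_j)^2=(w_i-w_j)(x_ix_j^2-x_i^2x_j)$. Hence
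$$v^\top Hv=\Big(\sum_i a_ix_i-1\Big)\sum_i a_iw_ix_i^2-\Big(\sum_i a_iw_ix_i\Big)\sum_i a_ix_i^2 .\tag{6}$$

*Part 1.* Suppose $a_j=0$, so that $g(0)=0$. As $t\downarrow0$, the left side of (4) is $(2-N)g'(0+)t+o(t)$. Thus
$$F(0)=0,\qquad F'(0)=(N-2)g'(0+).$$
Lemma A.1 gives $F'(0)>0$, so $N\ge3$ and (5) applies.

With sums over the nonzero entries, let $A=\sum_i(w_i-1)/a_i$. The definition of $F$ gives $\sum_i w_i=N-1$ and $F'(0)=2+A-N$. Let $v$ equal $1$ on the nonzero entries, $1-N$ at index $j$, and zero elsewhere. It is tangent. By (6) with $\tau=0$ and Lemma 2,
$$v^\top Hv=(N-1)A-2(N-1)A+2(N-1)^2(1+g'(0)).$$
The vector $\tilde v=v+(p-1)a$ equals $y(a_i)$ on the nonzero entries. The subtracted sum in (5) is therefore $N(N-1)$, and
$$Q(\tilde v)=(N-1)\big(2(N-1)g'(0)-F'(0)\big)=\frac{N(N-1)}{N-2}F'(0)>0 .$$
This contradicts (5). So $N=n$, and (5) is available in the remaining parts.

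*Part 2.* Suppose $a_i=a_j=b$ with $i\neq j$. Applying (5) to the difference of the two coordinate vectors gives $g'(b)\le0$. If $b$ has multiplicity $k$, then (4) at $t=b$ reads $(k+1)b\,g'(b)=-F(b)$. The claim follows.

*Part 3.* Take $x$ and $v$ as in (6), and let $R=\sum_i a_iw_ix_i^2$. Since $\Psi(\tau)=0$, the vector $v$ is tangent and $\tau R=\sum_i w_iv_i^2>0$. Put
$$\tilde v=v+\frac{p-1}{y(\tau)}\,a,\qquad\text{so that}\qquad \tilde v_i=\frac{y(a_i)}{y(\tau)}\,v_i .$$
We have $\sum_i w_ia_i^2x_i=\sum_iw_ia_i+\tau\sum_iw_iv_i=0$. It follows that $\sum_i w'(a_i)\tilde v_i^2=\tau R/y(\tau)$. By (5) and (6),
$$0\ge Q(\tilde v)=\Big(\sum_i a_ix_i-1-\frac{\tau}{y(\tau)}\Big)R=-\frac{F(\tau)}{w(\tau)}\,R .$$
As $R$ has the sign of $\tau$, the claim follows.

*Part 4.* We have $tM'/M=\sum_i a_i/(t-a_i)$. So (3) and (4) become $(thM)'=\Psi M$ and $(tgM)'=-FM$. Integrate, using $M(b)=M(b')=0$. ∎

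**Lemma 5.** *For $\alpha>0$, an extremal vector takes exactly two values. If $p\le0$, its negative value occurs once.*

*Proof.* Suppose $a$ has consecutive values $b,b'$ of the same sign, with $|b|<|b'|$. By Lemma 4(4), $F$ has a zero $t_0$ and $\Psi$ has a zero $\tau$ strictly between them. By Lemma A.1, $p>0$ and
$$F(t)=(t-t_0)\,w(t)D(t),\qquad D>0 .$$
Since $F$ has no other zero, there is no other such pair. So $a$ takes exactly one further value $c$, of the opposite sign. As $bF(b)<0$, Lemma 4(2) shows that $b$ occurs once. Lemma 4(3) gives
$$|\tau|\ge|t_0|.\tag{7}$$

We derive the opposite inequality. Since $\sum_i a_iw_i=0$,
$$\Psi(t)=\text{const}\cdot\frac{t-\tau}{(t-b)(t-b')(t-c)} .$$
Substitute $1/t=(1-x)/b'+x/b$ for $x\in[0,1]$, so that $|t|$ decreases with $x$. Let $x_0$ and $x_\tau$ correspond to $t_0$ and $\tau$. If $b'$ and $c$ have multiplicities $k$ and $l$, then
$$\omega(x)=x^{k-1}(1-c/t)^{l-1}$$
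is a polynomial in $x$ with nonnegative coefficients. Up to nonzero constant factors, $1-b'/t$, $1-b/t$, $t-\tau$, $t-t_0$ and $dt$ equal $x$, $1-x$, $t(x-x_\tau)$, $t(x-x_0)$ and $t^2dx$, respectively. Lemma 4(4) thus becomes
$$\int_0^1(x-x_\tau)\,\omega\,dx=0,\qquad \int_0^1(x-x_0)\,\kappa(t)\,x(1-x)\,\omega\,dx=0,$$
where $\kappa(t)=t^2|t-c|\,w(t)D(t)$.

By Lemma A.2, $\kappa(t)-\kappa(t_0)$ has the sign of $x_0-x$. The second identity therefore implies
$$\int_0^1(x-x_0)\,x(1-x)\,\omega\,dx>0 .$$
So $x_0$ is smaller than the mean of the density proportional to $x(1-x)\omega$. By Lemma A.3 and the first identity, that mean is at most $x_\tau$. Hence $|t_0|>|\tau|$, contradicting (7).

Together with Lemma 4(1), this shows that $a$ takes two values. If $p\le0$, then $F>0$, so Lemma 4(2) excludes a repeated negative value. ∎

We can now state the main result.

**Theorem 6.** *For every $p\in\mathbb R$, $n\ge2$ and $\alpha\ge0$,*
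$$\varepsilon_n(\alpha)=\max_{k\in[n-1]}\mathbb P[B_k>u_k],$$
*and Bernoulli laws approach this value. If $p\le0$, the maximum is attained at $k=n-1$.*

*Proof.* Let $\alpha>0$. If the supremum in (2) is zero, there is nothing to prove. Otherwise, by Lemma 5, an extremal vector is a positive multiple of $z-u\mathbf 1$, where $z$ consists of $k$ ones and $n-k$ zeros. The condition $\rho_\alpha(a)=0$ forces $u=u_k$. The supremum in (2) is therefore $\mathbb P[B_k>u_k]$, with $k=n-1$ if $p\le0$.

For $\alpha=0$, let $\alpha\downarrow0$. Then $\rho_\alpha\downarrow\rho_0$, the failure events increase to the failure event of $\rho_0$, and $u_k\downarrow k/n$. ∎

The same upper bound holds for independent samples with a common mean and a common upper bound, since [7] requires no more.

## IV. Calibration Problem

Fix $0<\delta\le1/e$ and let $\zeta=\Phi^{-1}(1-\delta)$. Let $q_k$ be the $(1-\delta)$-quantile of $B_k$. This is the Clopper–Pearson upper limit for $k-1$ successes in $n-1$ trials. Grünbaum's inequality [14] gives $\mathbb P[B_k\ge k/n]\ge1/e$, so $q_k\ge k/n$.

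**Corollary 7.** *The smallest valid radius is*
$$\alpha_\star=\max_{k\in[n-1]}d_k(q_k).$$
*If $p\le0$, it equals $d_{n-1}\big((1-\delta)^{1/(n-1)}\big)$.*

*Proof.* By Theorem 6, $\varepsilon_n(\alpha)\le\delta$ holds if and only if $u_k\ge q_k$ for all $k$. Each $d_k$ is increasing on $[k/n,1]$. If $p\le0$, only $k=n-1$ needs checking. ∎

To study large $n$, note that every sequence $k=k_n$ has a subsequence in one of three regimes. The limits below follow from $B_k\overset{d}{=}\sum_{i\le k}E_i/\sum_{i\le n}E_i$ and Taylor's formula. Those for $d_k$ are locally uniform in $x>0$ and $s\in\mathbb R$.

- **(R1)** If $k=j$ is fixed, then $nB_k\Rightarrow\Gamma_j$ and $nd_k(jx/n)\to j\phi(x)$.
- **(R2)** If $n-k=j$ is fixed, then $n(1-B_k)\Rightarrow\Gamma_j$ and $nd_k(1-jx/n)\to j\phi(x)$.
- **(R3)** If $k,n-k\to\infty$ and $\sigma^2=k(n-k)/n^3$, then $(B_k-k/n)/\sigma\Rightarrow\mathcal N(0,1)$ and $nd_k(k/n+s\sigma)\to s^2/2$.

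Let $\gamma_j^+$ and $\gamma_j^-$ be the $(1-\delta)$- and $\delta$-quantiles of $\Gamma_j$. The sufficient condition of [1] is $\mathbb P[\nu\in\mathcal A_\alpha+\mathcal M^n]\ge1-\delta$, where $\mathcal M^n$ consists of the vectors with nonnegative partial sums and total sum zero.

**Proposition 8.** *As $n\to\infty$,*
$$n\alpha_\star\to\sup_{j\ge1}\ \max_\pm\ j\,\phi(\gamma_j^\pm/j)<\infty .\tag{8}$$
*In contrast, any radii $\alpha_n$ satisfying the condition of [1] have $n\alpha_n\to\infty$.*

*Proof.* In the three regimes, $nd_k(q_k)$ tends to $j\phi(\gamma_j^+/j)$, $j\phi(\gamma_j^-/j)$ and $\zeta^2/2$, respectively. The Cornish–Fisher expansion of gamma quantiles is
$$\gamma_j^\pm=j\pm\zeta\sqrt j+(\zeta^2-1)/3+O(j^{-1/2}).$$
Since $\phi'''(1)=p-2$, it gives
$$j\,\phi(\gamma_j^\pm/j)=\frac{\zeta^2}{2}\pm\frac{\zeta(p\zeta^2-2)}{6\sqrt j}+O(1/j).\tag{9}$$
The supremum in (8) is thus finite and at least $\zeta^2/2$. Corollary 7 now proves (8).

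If $\nu\in\mathcal A_\alpha+\mathcal M^n$, then for every $k$ the last $k$ entries of $\nu$ sum to at most $u_k$. Suppose $n\alpha_n\le C$ along a subsequence. By (R3) and the multivariate central limit theorem, a Brownian bridge $V$ would satisfy
$$\mathbb P\big[V(x)\le\sqrt{2Cx(1-x)}\ \text{ for all }x\in J\big]\ge1-\delta$$
for every finite $J\subset(0,1)$. This contradicts the law of the iterated logarithm at zero. ∎

For $p>0$, one radius has a particularly simple confidence. Let $\alpha_n^\circ$ be the divergence of the leave-one-out weights $(0,\frac1{n-1},\dots,\frac1{n-1})$. At this radius the ball first touches the boundary of the simplex. The identity
$$x\phi'(x)=p\phi(x)+x-1\tag{10}$$
and property (1) give
$$\alpha_n^\circ=\frac1p\,\phi'\Big(\frac n{n-1}\Big),\qquad \mathcal A_{\alpha_n^\circ}=\Big\{\mu\in\Delta^n:\sum_i\phi((n-1)\mu_i)\le\frac1p\Big\}.\tag{11}$$

**Theorem 9.** *For every $p>0$ and $n\ge2$,*
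$$\varepsilon_n(\alpha_n^\circ)\le\Phi\big(-\sqrt{2/p}\big),$$
*and the left side converges to the right side as $n\to\infty$.*

*Proof.* Write $e_n=\varepsilon_n(\alpha_n^\circ)$. For a nonzero finite sequence $a$ in $\mathcal T$, put
$$\beta(a)=\frac1p+\sum_i\psi(a_i),\qquad \tilde G(a)=\mathbb P\Big[\sum_i a_iE_i>\beta(a)\Big].$$
Let $e^*>0$ be the supremum of $\tilde G$ over sequences of all lengths.

*Step 1: $e_n\le e^*$.* We may assume $e_n>0$. Take $a$ and $\mu$ from Lemma 3, and write $x_i=(n-1)\mu_i=cw_i$. By (10) and (11), $\sum_i x_i\phi'(x_i)=0$. On the other hand, $\phi'(cw_i)=c^{p-1}a_i+\phi'(c)$, so this sum equals $(n-1)\phi'(c)$. Thus $c=1$, and
$$\sum_i\psi(a_i)=\sum_i\big(a_iw_i-\phi(w_i)\big)=-1/p .$$
Hence $\beta(a)=0$ and $e_n=\tilde G(a)$.

*Step 2: $e_n\to e^*$.* Take any $a$ of length $j$. For large $n$, append $n-j$ copies of a number $t_n$ with $(n-j)\psi(t_n)=-\beta(a)$. Then $(n-j)t_n\to-\beta(a)$. Fenchel's inequality and (11) show that the extended vector is feasible in (2). The proof of Theorem 6 shows that equality holds throughout (2). The law of large numbers therefore gives $\liminf e_n\ge\tilde G(a)$.

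*Step 3: the value of $e^*$.* Choose $k_n$ attaining the maximum in Theorem 6, and pass to a subsequence in one regime. Since $n\alpha_n^\circ\to1/p$, regime (R3) gives $e^*=\Phi(-\sqrt{2/p})$. It remains to exclude (R1) and (R2).

The case $n-k=1$ has $u_k=1$, which is incompatible with $e^*>0$. In the remaining cases there is an $x>0$, $x\ne1$, with $j\phi(x)=1/p$ and
$$e^*=\mathbb P[b\Gamma_j>jbx],\qquad b=\phi'(x).$$
This equals $\tilde G(a)$ for $a=(b,\dots,b)\in\mathcal T^j$, because $\beta:=\beta(a)=j\phi(x)+j\psi(b)=jbx$. We show that appending one entry increases $\tilde G$.

Let $f$ be the density of $b\Gamma_j$. By (10), $\beta=1+jx-j$. At the point $\beta\ne0$ we therefore have
$$\frac{f'}f=\frac{j-1}\beta-\frac1b=-1,\qquad \frac{f''}f=1-\frac{j-1}{\beta^2}.$$
For small $t$, let $Y=tE_0-\psi(t)$. Up to errors $O(t^4)$,
$$\mathbb EY=-\frac{t^2}2-\frac{(2-p)t^3}{6},\qquad \mathbb EY^2=t^2,\qquad \mathbb EY^3=2t^3,$$
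and $\mathbb EY^4=O(t^4)$. The tail function of $b\Gamma_j$ is bounded, and smooth near $\beta$. Expanding it gives
$$\tilde G(a,t)-\tilde G(a)=f\,\mathbb EY-\frac{f'}2\mathbb EY^2+\frac{f''}6\mathbb EY^3+O(t^4)=\frac{f}{6}\Big(p-\frac{2(j-1)}{\beta^2}\Big)t^3+O(t^4).$$
Using $j-1=jx(1-b)$ and $pj=1/\phi(x)$, we find
$$p\beta^2-2(j-1)=\frac{jx}{\phi(x)}L(x),\qquad L=x\phi'^2-2\phi+2\phi\phi' .$$
Here $L(1)=0$. Since $x\phi''=1+(p-1)\phi'$, we also have $L'=(2p+1)\phi'^2+2\phi\phi''>0$ away from $1$. The cubic coefficient is thus nonzero. For a small $t$ of the right sign, $\tilde G(a,t)>e^*$, a contradiction. ∎

**Corollary 10.** *Let $\zeta\ge1$ and $\delta=\Phi(-\zeta)$. If $p=2/\zeta^2$, the asymptotic radius $\zeta^2/(2(n-1))$ has worst-case error at most $\delta$ for every $n\ge2$. For any other $p\in\mathbb R$, its worst-case error exceeds $\delta$ for all large $n$.*

*Proof.* If $p=2/\zeta^2\le2$, then $\phi''\le1$ on $[1,\infty)$. By (11), $\alpha_n^\circ\le1/(p(n-1))=\zeta^2/(2(n-1))$, and Theorem 9 applies. If $p\zeta^2\ne2$, then (8) and (9) give $\lim n\alpha_\star>\zeta^2/2$. ∎

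## V. Case Studies

### A. Empirical likelihood

For $p=0$, Corollary 7 reads
$$n\alpha_\star=-\log\Big[\frac{n^n}{(n-1)^{n-1}}(1-\delta)\big(1-(1-\delta)^{1/(n-1)}\big)\Big].$$
This tends to $\lambda-1-\log\lambda$, where $\lambda=-\log(1-\delta)$. At $\delta=0.05$, the critical value $2n\alpha_\star$ tends to $4.04$, compared with the asymptotic value $2.71$. Using the latter gives a worst-case error that tends to about $0.10$.

### B. Hellinger, Kullback–Leibler and $\chi^2$ balls

Theorem 9 gives the following guarantees for every $n$ and every law that is bounded above.

| Divergence | $p$ | Radius $\alpha_n^\circ$ | Confidence at least |
|---|---|---|---|
| Hellinger | $1/2$ | $4(1-\sqrt{1-1/n})$ | $\Phi(2)\approx0.977$ |
| Kullback–Leibler | $1$ | $\log\frac n{n-1}$ | $\Phi(\sqrt2)\approx0.921$ |
| $\chi^2$ | $2$ | $\frac1{2(n-1)}$ | $\Phi(1)\approx0.841$ |

In the last row, the bound is the mean of $Z_1,\dots,Z_n$ plus one standard error.

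The case $p=2$ also has a geometric meaning. Among hyperplanes at a given distance from the centroid of a regular simplex, the largest cap is cut off by one that is parallel to two complementary faces. A hyperplane tangent to the inscribed sphere cuts off at most a fraction $\Phi(-1)$ of the volume, in every dimension.

### C. Other ambiguity sets

Convexity and permutation invariance alone do not make Bernoulli laws least favourable. Consider the convex hull of all vectors that, for some $k$, spread mass $q_k$ evenly over $k$ coordinates and $1-q_k$ evenly over the rest. On Bernoulli data its bound is at least the Clopper–Pearson limit, so it has confidence at least $1-\delta$ there.

In general the bound equals
$$\frac1n\sum_iZ_i+\max_k\,(q_k-k/n)\,S_k,$$
where $S_k$ is the average of the $k$ largest values minus the average of the others. For $Z$ uniform on $[0,1]$, almost surely $S_k\to1/2$ uniformly in $k$. By (R1)–(R3), $\sqrt n\max_k(q_k-k/n)\to\zeta/2$. The confidence therefore tends to $\Phi(\sqrt3\,\zeta/2)<1-\delta$. We do not know whether Theorem 6 extends to all $\phi$-divergences.

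## Appendix: Preliminaries

Throughout, $a\in\mathcal T^n$ satisfies $\sum_i a_iw_i=0$, and $F$ is as in Section III.

### A. The sign of $F$

Let $r=1/w$. Then $r''=pr/y^2$ and $r'''=-p(2p-1)r/y^3$. Using $w[t,a_i]=-w(t)w_i\,r[t,a_i]$ and $\sum_i a_iw_i=0$, we obtain
$$\frac{F(t)}{w(t)}=1+\frac{t}{y(t)}-\sum_i a_i^2w_i\,r[0,t,a_i].\tag{12}$$

**Lemma A.1.** *If $p\le0$, then $F>0$ on $\mathcal T$. If $p>0$ and $F(t_0)=0$, then $F(t)=(t-t_0)w(t)D(t)$ on $\mathcal T$, where $D>0$ and*
$$\min\{0,1-p,2-3p\}\le yD'/D\le\max\{0,1-p,2-3p\}.\tag{13}$$

*Proof.* For $p\le0$, the function $r$ is concave. Moreover, $1+t/y=(1+pt)/y$ is positive on $\mathcal T$, as the left side shows for $t\ge0$ and the right side for $t<0$. So (12) is positive.

For $p\ge1/2$, take the divided difference of (12) at $t,t_0$:
$$D(t)=\frac1{y(t)y(t_0)}-\sum_i a_i^2w_i\,r[0,t,t_0,a_i].$$
The operator $y(t)\frac{d}{dt}\log$ sends the first term to $1-p$. By the Hermite–Genocchi formula, the rest is a nonnegative mixture of functions $(r/y^3)(ut+(1-u)s)$, with $u\in[0,1]$ and $s\in\mathcal T$. The same operator sends such a function to
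$$(2-3p)\,\frac{u\,y(t)}{u\,y(t)+(1-u)y(s)},$$
which lies between $0$ and $2-3p$. This proves $D>0$ and (13).

For $0<p<1/2$, let $\gamma=1/(1-p)\in(1,2)$. For positive constants $C,C'$,
$$r=y^\gamma=C\int_0^\infty\frac{y^2s^{\gamma-2}}{y+s}\,ds,\qquad r[0,t,a_i]=C'\int_0^\infty\frac{s^\gamma\,ds}{(1+s)(y(t)+s)(y(a_i)+s)} .$$
Multiply (12) by $y=y(t)$ and take the divided difference at $t,t_0$. This gives
$$yD=p+\int_0^\infty\frac{\theta(s)s^{\gamma-2}}{y+s}\,ds,$$
where $\theta$ is a nonnegative combination of the increasing functions $s^3/((1+s)(y(t_0)+s)(y(a_i)+s))$. Thus $yD$ is positive and nonincreasing in $y$. On the other hand,
$$y^{3-\gamma}D=py^{2-\gamma}+\int_0^\infty\frac{\theta(ys)s^{\gamma-2}}{1+s}\,ds$$
is nondecreasing in $y$. Since $dy/dt=p-1$, these two facts give $1-p\le yD'/D\le2-3p$. ∎

### B. Two comparisons

**Lemma A.2.** *Let $p>0$. Let $t_0$ be a zero of $F$ strictly between $0$ and an entry $b'$ of $a$, and let $c\in\mathcal T$ have the opposite sign. Put $\kappa(t)=t^2|t-c|\,w(t)D(t)$. For $t$ strictly between $0$ and $b'$, the difference $\kappa(t)-\kappa(t_0)$ has the sign of $|t|-|t_0|$.*

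*Proof.* For $s,t\in\mathcal T$ we have $y(t)=y(s)+(p-1)(t-s)$. So $y(t)/|t-s|$ exceeds $[p-1]_+$ when $t>s$, and exceeds $[1-p]_+$ when $t<s$. We apply this with $s=0$ and $s=c$ to
$$\frac{y\kappa'}{\kappa}=\frac{2y}{t}+\frac{y}{t-c}+1+\frac{yD'}{D}.$$

If $b'>0$, then by (13) this exceeds $3[p-1]_++1+\min\{0,1-p,2-3p\}\ge0$. If $b'<0$ and $p<1/2$, it is less than $-3(1-p)+1+(2-3p)=0$. In both cases $\kappa$ is strictly increasing in $|t|$.

Now let $b'<0$ and $p\ge1/2$. Then $yD'/D\le[1-p]_+$, so $(c-t)D(t)$ is strictly decreasing in $t$. The remaining factor $m(t)=t^2w(t)$ has derivative $tw\,(2+(2p-1)t)/y$. On the negative part of $\mathcal T$, it therefore either decreases, or first increases and then decreases. It suffices to show that $m(b')>m(t_0)$, for then $m\ge m(t_0)$ on $(b',t_0)$ and $m\le m(t_0)$ on $(t_0,0)$.

Put $B=|b'|$ and $T=|t_0|$. Since $r$ is convex and $t_0<0$, equation (12) at $t_0$ gives
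$$1>m(b')\,r[0,t_0,b']=\frac{m(b')}{BT}+\frac{B-T\,m(b')/m(t_0)}{B-T}.$$
The last fraction is thus less than one, so $m(b')>m(t_0)$. ∎

**Lemma A.3.** *Let $\omega\ne0$ be a polynomial with nonnegative coefficients. On $[0,1]$, the density proportional to $x(1-x)\omega(x)$ has a mean no larger than that of the density proportional to $\omega$.*

*Proof.* The second density is a mixture of $\mathrm{Beta}(j,1)$ laws, $j\ge1$, with some weights $c_j$. The first is then a mixture of $\mathrm{Beta}(j+1,2)$ laws, with weights proportional to $c_j\frac{j}{(j+1)(j+2)}$. This extra factor is nonincreasing on the positive integers, while the means $\frac{j+1}{j+3}$ increase. By Chebyshev's sum inequality, the first mean is at most
$$\sum_jc_j\frac{j+1}{j+3}\le\sum_jc_j\frac j{j+1},$$
which is the second mean. ∎
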